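# Settling the Regret of Reinforcement Learning with Action- and State-Triggered Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many agents see the state of their environment only now and then, at moments that depend on what they do or where they are. Between observations they must execute action sequences blindly, and the transitions that matter may never be observed directly. We determine the minimax regret of tabular reinforcement learning in this setting. Suppose there are $S$ states, $A$ actions, and $K$ episodes of length $H$. Each state is revealed with probability at least $\lambda$, and $m=\min\{H,1/\lambda\}$. Up to logarithmic factors, the regret is $H^{7/4}m^{1/4}\sqrt{SAK/\lambda}$ when this probability depends on the action, and $H^{7/4}m^{1/2}\sqrt{SAK/\lambda}$ when it may also depend on the hidden state. The upper bounds hold for every $\lambda$ once $K$ is polynomially large. The matching lower bounds also require that $S\ge m^2\sqrt H$ and that $m$ exceed a polylogarithm.

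## 1 Introduction

When every state is observed, the minimax regret of episodic tabular reinforcement learning (RL) is $\tilde\Theta(\sqrt{H^3SAK})$ [Azar et al., 2017; Domingues et al., 2021]. In practice observations are often lost, and seldom uniformly at random. Some treatments come with a diagnostic test and others do not. A robot may be located reliably in one room and rarely in the next.

Chen et al. [2023] studied the case in which the chance of an observation depends only on time and is at least $\lambda$. They gave a bound of $\tilde O(\sqrt{H^3S^2AK})$, omitting the dependence on $\lambda$, and a bound of $\tilde O(H^4\sqrt{SAK})$ for large $K$ when $\lambda>1-1/A$. They conjectured that $1-1/A$ is a critical point for learning. Ryabchenko and Mou [2025] let the action determine the chance of an observation. In a discounted variant of the problem, their bound specializes to order $\sqrt{S^3A^3K}$ for tabular models, and it requires an accurate estimate of a feature map that depends on the dynamics. Wendland et al. [2026] allow state-dependent missingness and study when the missingness rule can be learned. None of these works gives the optimal regret.

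The optimal regret is known for *delayed* observations [Lee and Jamieson, 2026]. There every transition is eventually revealed, so the model can be estimated by counting. Counting is not enough here. A good policy that sees the state may choose a different action from the one it chooses blindly. A transition can therefore be essential to the value of the policy and yet never occur between two consecutive observations.

Our main contribution is a pair of matching upper and lower bounds, one for action-triggered and one for state-triggered observations. The algorithm compares each observed state with a multi-step prediction made from the previous observation, and it weights the discrepancies using a new experimental design. With known observation probabilities, it attains the rate $\sqrt{SAK}$ for every $\lambda>0$, so the dependence on $S$ and $A$ has no threshold at $1-1/A$. For $\lambda>1-1/A$ it reduces the factor $H^4$ to $H^{7/4}$. The lower bounds show that state-triggered observations are strictly harder than action-triggered ones.

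## 2 Background and Notation

We consider Markov decision processes with $S$ states, $A\ge2$ actions, horizon $H\ge2$, a known initial state, and known rewards $r_h(s,a)\in[0,1]$. A *model* is a collection of kernels $P_h(y\mid s,a)$ for $h<H$. The true model $P$ is unknown.

### 2.1 Triggered Observations

**Definition 1.** An *observation rule* is a known function $\beta_h(a,y)\in[\lambda,1]$. Set $o_1=1$. After each transition, draw $o_{h+1}\sim\mathrm{Bernoulli}(\beta_h(a_h,s_{h+1}))$. The agent sees $s_{h+1}$ if $o_{h+1}=1$ and a blank otherwise. It receives no other feedback. The rule is *action-triggered* if it does not depend on $y$. A general rule is called *state-triggered*.

A policy maps observed histories to actions, and $V_P^\pi$ is its expected total reward. A learner that plays $\pi_1,\dots,\pi_K$ has regret $\mathbb E\sum_k(\max_\pi V_P^\pi-V_P^{\pi_k})$. Define
$$m=\min\{H,1/\lambda\},\qquad 
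\Gamma=\begin{cases}H^{7/2}\sqrt m/\lambda&\text{for action-triggered rules,}\\ H^{7/2}\,m/\lambda&\text{for state-triggered rules.}\end{cases}$$

Throughout, $K\ge(SAH/\lambda)^C$ for a large absolute constant $C$. The notation $\tilde O$ hides powers of $\log K$. We write $\mathrm{poly}$ for an explicit quantity bounded by a fixed power of $SAH\lambda^{-1}\log K$, where the power does not depend on $C$. In particular, we may assume $\mathrm{poly}\cdot K^{-1/8}\le1$.

### 2.2 Plans and Multi-step Predictions

A *plan* $z=(t,s,a_t,\dots,a_H)$ starts when state $s$ is observed at step $t$. It runs until the next observation time $\tau$, with $\tau=H+1$ if there is none. A *plan policy* assigns a plan to every $(t,s)$, and $z_h$ denotes the plan in force at step $h$. There are at most $A^{SH^2}$ plan policies.

An observation makes the past irrelevant, and between observations the agent sees only blanks. By backward induction, every model $Q$ therefore has a plan policy that is optimal from every $(t,s)$; see also Ryabchenko and Mou [2025]. We write $V^\pi_{Q,t}(s)$ and $V^*_{Q,t}(s)$ for values at an observation. They are zero at $t=H+1$.

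For $t\le h<H$, we call $(z,h)$ an *item*. Table 1 lists its attributes under a model $Q$. The vectors $b$ and $q$ are predictions from a start state and an action sequence, as in the multi-step models of Asadi et al. [2019].

| Symbol | Definition |
|---|---|
| $a$ | action of $z$ at step $h$ |
| $\gamma$ | $\Pr_Q(\tau>h)$ once $z$ has started |
| $b$ | law of $s_h$ given $\tau>h$ (zero if $\gamma=0$) |
| $q$ | law of $s_{h+1}$ given $\tau>h$ (zero if $\gamma=0$) |
| $p^\pi(z)$ | probability under $Q$ that $\pi$ starts $z$ |

*Table 1: Notation for an item $(z,h)$. Primed symbols refer to a second item $(z',h)$.*

Note that $\Pr_Q^\pi(z_h=z)=p^\pi(z)\gamma$ and $\sum_zp^\pi(z)\le H$.

### 2.3 Hellinger Distance

Let $\mathrm{hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. This distance does not increase under Markov kernels, and $\|\mu-\mu'\|_1\le2\,\mathrm{hel}(\mu,\mu')$ for probability vectors. The Cauchy–Schwarz and triangle inequalities give
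$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le \mathrm{hel}(\mu,\mu')\Big(\sqrt{\mathbb E_\mu f^2}+\sqrt{\mathbb E_{\mu'}f^2}\Big),\tag{1}$$
$$\sqrt{\mathbb E_\mu f^2}\le\sqrt{\mathbb E_{\mu'}f^2}+\mathrm{hel}(\mu,\mu')\,\|f\|_\infty.\tag{2}$$

**Definition 2.** Let $J_h^{P,\pi}$ be the joint law of $s_h$ and the observed history through action $a_{h-1}$. Set $d_\pi(P,Q)=\max_{h\le H}\mathrm{hel}(J_h^{P,\pi},J_h^{Q,\pi})$.

By data processing, $d_\pi$ bounds the distance between the two laws of $(z_h,s_h)$, and between the two laws of the observed episode. When a policy is drawn at random, we count it as part of the observed history.

## 3 MUSE – Multi-step Elimination for Triggered Observations

MUSE builds a rough model, corrects the values that the model predicts, and discards policies that look bad. Elimination guided by experimental design was used for fully observed RL by Wagenmaker and Jamieson [2022]. All proofs are in the Appendix.

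The first ingredient is a rough model that is accurate for every policy in a given set.

**Lemma 1.** *There is a number $c_1=\mathrm{poly}$, $c_1\ge1$, with the following property. Given a set $\Pi$ of deterministic policies and $n\le K$, the learner can play at most $n$ episodes from $\Pi$ and output a set $\mathcal C$ of models. With probability $1-K^{-2}$, we have $P\in\mathcal C$ and $d_\pi(P,Q)^2\le c_1/n$ for all $Q\in\mathcal C$ and $\pi\in\Pi$.*

The second ingredient decides which data to collect for the correction. We use a variance-weighted regression [cf. Zhou et al., 2021] for each next state $y$, and one distribution over policies must serve all $S$ regressions. Fix $\eta=\lambda^2/(c_1(SAH)^{12})$.

**Lemma 2.** *Given a model $Q$ and a set $\Pi$ of plan policies, there exist a distribution $\nu$ on $\Pi$, a set $\mathcal I$ of items, and numbers $\ell\ge0$ and $w(y)\ge q(y)+\eta$ for each item, with $w(y)=q(y)+\eta$ on $\mathcal I$. These numbers, and membership in $\mathcal I$, depend only on $(h,a,b)$. Writing*
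$$G_{h,a,y}=K^{-2}I+\mathbb E_Q^\nu\big[\mathbf 1\{a_h=a\}\,bb^\top/w(y)\big],$$
*where the item inside the expectation is $(z_h,h)$, the following hold.*

*(a) Every $\pi\in\Pi$ has $\sum_h\Pr_Q^\pi\big((z_h,h)\notin\mathcal I\big)\le\eta$ and $\sum_h\mathbb E_Q^\pi\,\ell(z_h,h)\le2SAH$.*

*(b) If $(z,h)\in\mathcal I$ and $a'=a$, then $|b^\top G_{h,a,y}^{-1}b'|\le\mathrm{poly}\cdot w'(y)$.*

*(c) If $(z,h)\in\mathcal I$, then $\sum_y(b^\top G_{h,a,y}^{-1}b)^2/w(y)\le2\ell^2$.*

We now define the correction. A *target* for a plan $z$ is a family $\alpha=(\alpha_h)_{t\le h<H}$ of functions from states to $[-2H,2H]$. Put
$$u_h(z',y)=\gamma\,\alpha_h(y)\,\frac{b^\top G_{h,a,y}^{-1}b'}{w'(y)}\quad\text{if }(z,h)\in\mathcal I\text{ and }a'=a,\tag{3}$$
and $u_h(z',y)=0$ otherwise. Center this function and pull it back one step:
$$\tilde u_h(z',y)=u_h(z',y)-q'\cdot u_h(z',\cdot),\qquad \bar u_h(z',s)=Q_h(\cdot\mid s,a')\cdot\tilde u_h(z',\cdot),\qquad\bar u_H=0.$$
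With $\beta=\beta_h(a_h,s_{h+1})$ in the $h$-th term, define
$$\Psi[z,\alpha]=\sum_{h<H}\frac{o_{h+1}}{\beta}\Big(\tilde u_h(z_h,s_{h+1})-(1-\beta)\,\bar u_{h+1}(z_h,s_{h+1})\Big).$$
This statistic is linear in $\alpha$, and the learner can compute it from an observed episode. It does not need two consecutive observations.

For a plan policy $\pi$ and a plan $z$ that starts at $(t,s)$, the relevant target is
$$\alpha_h^{\pi,z}(y)=\mathbb E_Q\Big[\sum_{k=h+1}^{\tau-1}r_k+V^\pi_{Q,\tau}(s_\tau)-V^\pi_{Q,t}(s)\;\Big|\;\tau>h,\ s_{h+1}=y\Big].$$
Expectations of this form are defined for every $y$ by restarting the dynamics from $s_{h+1}=y$. Given $N$ episodes from $\nu$, with empirical mean $\hat{\mathbb E}$, our estimate is
$$\hat V^\pi=V_Q^\pi+\sum_zp^\pi(z)\,\hat{\mathbb E}\,\Psi[z,\alpha^{\pi,z}].$$
Adding an inverse-probability correction to a plug-in value follows the doubly robust approach [Robins et al., 1994; Jiang and Li, 2016].

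**The algorithm.** First apply Lemma 1 to all deterministic policies with $n=\lceil\sqrt K\rceil$, obtaining $\mathcal C_0$. Let $\zeta=\sqrt{c_1}K^{-1/4}$. Let $\Pi$ consist of the plan policies that are $2H\zeta$-optimal in one fixed model from $\mathcal C_0$. Then, for $N=1,2,4,\dots$ until the episodes run out:

1. Apply Lemma 1 to $\Pi$ with $n=N$, and pick $Q\in\mathcal C\cap\mathcal C_0$.
2. Apply Lemma 2, play $N$ episodes from $\nu$, and compute $\hat V^\pi$ for each $\pi\in\Pi$.
3. Remove each $\pi$ with $\hat V^\pi<\max_{\pi'\in\Pi}\hat V^{\pi'}-2\varepsilon_N$, where $\varepsilon_N$ is given in Theorem 1.

If a required set is empty, the algorithm plays arbitrarily from then on.

## 4 Value-Estimation Error Bounds

Write $\Delta_h=P_h(\cdot\mid s_h,a_h)-Q_h(\cdot\mid s_h,a_h)$. For a plan $z$, let
$$\ell(z)=\sum_h\gamma(z,h)\,\ell(z,h),\qquad\|\alpha\|_z=\max_h\ \gamma(z,h)\sqrt{q(z,h)\cdot\alpha_h^2}.$$

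**Lemma 3.** *For every plan $z$ and target $\alpha$, the statistic $\Psi=\Psi[z,\alpha]$ satisfies $|\Psi|\le\mathrm{poly}$,*
$$\mathbb E_P^\nu\Psi=\sum_h\mathbb E_P^\nu[\Delta_h\cdot u_h(z_h,\cdot)],\qquad
\mathbb E_Q^\nu\Psi^2\le\frac{24H}{\lambda}\,\ell(z)\big(\|\alpha\|_z+H\sqrt{S\eta}\big).$$

The mean involves transitions out of hidden states, yet the variance contains only one factor of $1/\lambda$. This leads to a bound that holds for all surviving policies at once.

**Theorem 1.** *Fix a phase, and suppose that the calls to Lemma 1 that produced $\mathcal C_0$ and $\mathcal C$ succeeded. With probability $1-K^{-2}$, every $\pi\in\Pi$ satisfies*
$$|\hat V^\pi-V_P^\pi|\le\varepsilon_N:=\tilde O\big(\sqrt{\Gamma SA/N}\big)+\mathrm{poly}/N.$$

## 5 Analysis of Regret

Summing Theorem 1 over the phases gives the upper bound.

**Theorem 2.** *For every $\lambda\in(0,1]$, every observation rule, and every $K\ge(SAH/\lambda)^C$, MUSE has regret $\tilde O(\sqrt{\Gamma SAK})$.*

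No learner improves on this by more than logarithmic factors.

**Theorem 3.** *Let $\Lambda=\lceil\log_2(SAH)\rceil$. Suppose that $m\ge C\Lambda^3$, $S\ge m^2\sqrt H$, and $K\ge(SAH/\lambda)^C$. For each of the two classes, there are a rule in the class and a reward function such that every learner has regret $\Omega(\Lambda^{-3}\sqrt{\Gamma SAK})$ on some model. In the action-triggered case, the rule is $\beta\equiv\lambda$.*

Under these conditions, the minimax regret is $\sqrt{SAK}$ times the entry below, up to logarithmic factors.

| | $\lambda\ge1/H$ | $\lambda\le1/H$ |
|---|---|---|
| Action-triggered | $H^{7/4}\lambda^{-3/4}$ | $H^2\lambda^{-1/2}$ |
| State-triggered | $H^{7/4}\lambda^{-1}$ | $H^{9/4}\lambda^{-1/2}$ |

## 6 Discussion

The rate factors as $\Gamma=H^3\cdot\lambda^{-1}\cdot m\cdot\sqrt W$. The first factor is the cost of ordinary RL. The second accounts for lost data. The third is the cost of choosing among exponentially many blind action sequences, which also arises with delays. In the fourth, $W$ counts the rare, risky events that an episode can prepare for separately. Hidden probability mass can mask such events, so that they must be studied in $\sqrt W$ separate experiments.

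With action-triggered observations, each preparation occupies $m$ blind steps, so $W=H/m$. With state-triggered observations, a blank can itself signal that the event occurred, and $W$ can be of order $H$. The hard rule in that case reveals every state at least as often as $\beta\equiv\lambda$ does. Regret still increases, because the optimal policy also benefits from the signal.

These results concern information and not computation: MUSE enumerates exponentially many policies. We also have not optimized the polynomial lower limit on $K$.

## 7 Conclusion

We determined the minimax regret of tabular RL with sparse action-triggered or state-triggered observations, for large state spaces and many episodes. One algorithm attains both rates, and they differ by a factor of $m^{1/4}$.

## 8 Future Work

Theorem 3 does not cover constant $\lambda$. There the upper bound scales as $H^{7/4}$, while the rate at $\lambda=1$ is $H^{3/2}$, and the transition remains open. So do the exact rates for small state spaces and for unknown observation rules.

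## 9 Appendix

### 9.1 Proofs

Symbols introduced inside a proof are local to it.

#### Proof of Lemma 1

We use the standard maximum-likelihood bound [Wong and Shen, 1995; Liu et al., 2022]. Suppose each law in a family is pointwise at most one of $\mathcal N$ functions of total mass at most $1+1/n'$. Then the maximum-likelihood estimate from $n'$ independent samples of a member has squared Hellinger error $O(\log(e\mathcal N/\delta)/n')$ with probability $1-\delta$.

Let $k=S^2AH$ and fix a policy $\pi$. Rounding transition probabilities up to multiples of $1/(2SHn')$ gives such functions for the observed episode, with $\log\mathcal N=O(k\log K)$. On the event $o_h=1$, the observed history has mass $\beta J_h$. So the squared distance between the laws of the observed episode is at least $\lambda d_\pi^2$. Hence the estimate $\hat Q$ satisfies, with probability $1-K^{-3}$,
$$d_\pi(P,\hat Q)^2\le\epsilon:=C'k\log K/(\lambda n'),$$
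where $C'\ge1$ is an absolute constant.

*Procedure.* Use $n_1=\lceil k\log_2(kK)\rceil+1$ rounds of $n'=\lfloor n/n_1\rfloor$ episodes. (If $n<n_1$, the lemma is trivial.) Let $\mathcal C_1$ contain all models. In round $i$, choose $\pi_i\in\Pi$ to maximize the $d_\pi$-diameter of $\mathcal C_i$. Play it, compute $\hat Q_i$, and set
$$\mathcal C_{i+1}=\{Q\in\mathcal C_i:d_{\pi_i}(Q,\hat Q_i)^2\le\epsilon\}.$$
Output the last set. With probability $1-K^{-2}$, the model $P$ is never removed. Assume this event.

*A convex proxy for $d_\pi^2$.* Let $M_{h+1}$ be the law obtained from $J_h^P$ by taking one step with $Q_h$. Data processing gives $\mathrm{hel}(M_{h+1},J^Q_{h+1})\le\mathrm{hel}(J_h^P,J_h^Q)$. By the triangle inequality and induction,
$$\mathrm{hel}(J^P_{h+1},M_{h+1})\le2d_\pi,\qquad d_\pi\le\sum_h\mathrm{hel}(J^P_{h+1},M_{h+1}).\tag{4}$$
The vector $x_h=J_{h+1}^P-M_{h+1}$ is a linear function of $X=P-Q$. Extend this function to all $X\in\mathbb R^k$ and define
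$$F_\pi(X)=\sum_h\sum_\omega\frac{x_h(\omega)^2}{J^P_{h+1}(\omega)+|x_h(\omega)|},$$
with $0/0=0$. This function is even and convex. It satisfies $F_\pi(X)\le\|X\|_1$, and $F_\pi(cX)\le c^2F_\pi(X)$ for $c\ge1$. At $X=P-Q$, the inner sum is between $\frac12$ and $4$ times $\mathrm{hel}(J^P_{h+1},M_{h+1})^2$. By (4),
$$d_\pi^2/(2H)\le F_\pi(P-Q)\le16Hd_\pi^2.$$

*Volume.* Let
$$B_i=\{X\in[-1,1]^k:F_{\pi_j}(X)\le64H\epsilon\text{ for all }j<i\}.$$
This symmetric convex set contains $P-\mathcal C_i$ and the cube $[-1/(kK),1/(kK)]^k$.

Suppose some $X\in B_i$ has $F_{\pi_i}(X)>4k^2\cdot64H\epsilon$. Then $X/(2k)\notin B_{i+1}$, so there is a linear $f$ with $f(X)=1$ and $|f|\le1/(2k)$ on $B_{i+1}$. The set $B_i\cap\{f\ge1/(2k)\}$ contains
$$\big(1-\tfrac1{2k}\big)\big(B_i\cap\{f\ge0\}\big)+\tfrac1{2k}X,$$
whose volume is at least $\mathrm{vol}(B_i)/4$. By symmetry, $\mathrm{vol}(B_{i+1})\le\mathrm{vol}(B_i)/2$.

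The volume can halve at most $k\log_2(kK)$ times, so in some round no such $X$ exists. In that round $\mathcal C_i$ has squared $d_{\pi_i}$-diameter at most $\mathrm{poly}/n$. By the choice of $\pi_i$, the same holds for every $\pi\in\Pi$. The output is a subset of $\mathcal C_i$ that contains $P$. ∎

#### Proof of Lemma 2

*Bounding the weights.* We use clipped covariance updates, similar to those of Zhang et al. [2021]. Start with $\Sigma_{h,a}=K^{-2}I$. For an item, let $\chi=\eta\,b^\top\Sigma_{h,a}^{-1}b$. While some $\pi\in\Pi$ has $\sum_h\Pr_Q^\pi(\chi>1)>\eta$, add
$$E_{h,a}=\mathbb E_Q^\pi\big[\mathbf 1\{a_h=a\}\,bb^\top/\max(1,\chi)\big]$$
to each $\Sigma_{h,a}$. Since $\sum_{h,a}\mathrm{tr}(\Sigma_{h,a}^{-1}E_{h,a})>1$, each update at least doubles $\prod_{h,a}\det\Sigma_{h,a}$. Also $E_{h,a}\preceq I$. The number $n$ of updates thus satisfies $2^n\le(K^2(n+1))^{SAH}$, so $n\le\mathrm{poly}$.

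Let $\nu_0$ be uniform on the list of chosen policies, or arbitrary if $n=0$. Using the final $\chi$, set
$$\mathcal I=\{\chi\le1\},\qquad w(y)=q(y)+\eta\max(1,\chi).$$
The stopping condition gives the first half of (a).

Take $\nu=(\nu_0+\nu_1)/2$, with $\nu_1$ chosen below. Updates only decrease $\chi$, and $w(y)\le2\max(1,\chi)$. Therefore $\Sigma_{h,a}\preceq(4n+1)G_{h,a,y}$. It follows that
$$|b^\top G_{h,a,y}^{-1}b'|\le(4n+1)\sqrt{\chi\chi'}/\eta.$$
For $\chi\le1$, this is at most $(4n+1)\eta^{-2}w'(y)$, which proves (b).

*The design.* Let $\Omega_{h,a}=\sum_yG_{h,a,y}^{-1}$. Choose $\nu_1$ to minimize $\sum_{h,a}\log\det\Omega_{h,a}$, which is a smooth function on a compact simplex. Dropping the indices $h,a$, define
$$\ell=\sum_y\frac{b^\top G_y^{-1}\Omega^{-1}G_y^{-1}b}{w(y)}.$$
As in Kiefer and Wolfowitz [1960], we use first-order optimality. Moving $\nu_1$ toward $\pi$ changes the objective at rate $-\frac12(\mathbb E_Q^\pi-\mathbb E_Q^{\nu_1})\sum_h\ell$, and this rate is nonnegative. Hence
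$$\mathbb E_Q^\pi\sum_h\ell\le2\,\mathbb E_Q^\nu\sum_h\ell\le2\sum_{h,a}\mathrm{tr}\Big(\Omega^{-1}\sum_yG_y^{-1}G_yG_y^{-1}\Big)\le2SAH.$$
This completes (a).

Let $X$ be the left side of (c). Cauchy–Schwarz gives
$$(b^\top G_y^{-1}b)^2\le(b^\top\Omega b)(b^\top G_y^{-1}\Omega^{-1}G_y^{-1}b),$$
so $X\le(b^\top\Omega b)\,\ell$. On $\mathcal I$ we have $\sum_yw(y)\le2$, so $b^\top\Omega b=\sum_yb^\top G_y^{-1}b\le\sqrt{2X}$. Thus $X\le2\ell^2$. ∎

#### Proof of Lemma 3

Boundedness follows from Lemma 2(b).

If $z'$ starts at $(h,s)$, centering gives $\bar u_h(z',s)=0$. Thus $\bar u_h(z_h,s_h)$ vanishes when $o_h=1$. Otherwise $z_h=z_{h-1}$. In either model, and for $e\in\{1,2\}$, it follows that
$$\mathbb E\big[(1-\beta)\,\bar u_{h+1}(z_h,s_{h+1})^e\big]=\mathbb E\big[\bar u_{h+1}(z_{h+1},s_{h+1})^e\big].\tag{5}$$
The factor $o_{h+1}/\beta$ has conditional mean one. By (5),
$$\mathbb E^\nu_P\Psi=\sum_h\mathbb E^\nu_P\big[\tilde u_h(z_h,s_{h+1})-\bar u_h(z_h,s_h)\big]=\sum_h\mathbb E^\nu_P[\Delta_h\cdot\tilde u_h(z_h,\cdot)].$$
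The entries of $\Delta_h$ sum to zero, so we may replace $\tilde u_h$ by $u_h$.

Under $Q$, given the observed history through step $h$, the state $s_{h+1}$ has law $q(z_h,h)$. So $\tilde u_h$ has conditional mean zero. The conditional mean of $(1-\beta)\bar u_{h+1}$ is a multiple of $q(z_h,h+1)\cdot\tilde u_{h+1}(z_h,\cdot)=0$. The terms of $\Psi$ are therefore martingale differences. By (5) and Jensen's inequality,
$$\mathbb E^\nu_Q\Psi^2\le\frac4\lambda\sum_h\mathbb E_Q^\nu\,u_h(z_h,s_{h+1})^2.$$
Only $h$ with $(z,h)\in\mathcal I$ contribute. Using $q'(y)\le w'(y)$, and then Cauchy–Schwarz with Lemma 2(c),
$$\mathbb E_Q^\nu u_h^2\le\gamma^2\sum_y\alpha_h(y)^2\,b^\top G_{h,a,y}^{-1}b\le\sqrt2\,\gamma^2\ell\Big(\sum_y\alpha_h(y)^4(q(y)+\eta)\Big)^{1/2}.$$
Since $|\alpha_h|\le2H$, this is at most $6H\gamma\ell\,(\|\alpha\|_z+H\sqrt{S\eta})$. Summing over $h$ finishes the proof. ∎

#### Proof of Theorem 1

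*Consequences of the initial exploration.* Every model in $\mathcal C_0$ gives every policy its true value to within $H\zeta$. So the initial set $\Pi$ contains an optimal policy for $P$, and each of its members is $6H\zeta$-optimal in $Q$.

Fix $\pi,h,a$, and consider the policy that follows $\pi$ before step $h$ and then plays $a$. For $M\in\{P,Q\}$, let
$$\omega_M(s)=\Pr\nolimits^\pi_M(o_h=1,s_h=s)\ge\lambda\Pr\nolimits_M^\pi(s_h=s).$$
The two measures $\omega_M(s)M_h(y\mid s,a)$ are within Hellinger distance $\zeta$, and so are the two measures $\omega_M$. By the triangle inequality,
$$\sum_s\omega_M(s)\,\mathrm{hel}\big(P_h(\cdot\mid s,a),Q_h(\cdot\mid s,a)\big)^2\le4\zeta^2.$$
Summing over $a$ gives $\mathbb E_M^\pi\|\Delta_h\|_1^2\le16A\zeta^2/\lambda$.

For $\pi\in\Pi$ we also have $d_\pi(P,Q)\le\sqrt{c_1/N}$. By (1), any functions $|f_h|\le\mathrm{poly}$ satisfy
$$\sum_h\big|(\mathbb E_P^\pi-\mathbb E_Q^\pi)[\Delta_h\cdot f_h(z_h,\cdot)]\big|\le\mathrm{poly}\cdot\zeta/\sqrt N\le1/\sqrt N.\tag{6}$$
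The same holds with $\nu$ in place of $\pi$.

*Bias.* Telescoping the remaining value under $Q$ along a trajectory of $P$ gives
$$V_P^\pi-V_Q^\pi=\sum_h\mathbb E_P^\pi[\Delta_h\cdot\alpha_h^{\pi,z_h}].\tag{7}$$
For $(z,h)\in\mathcal I$, definition (3) gives
$$\mathbb E_Q^\nu\big[u_h(z_h,y)\,b(z_h,h)\big]=\gamma\,\alpha_h(y)\,\big(b-K^{-2}G_{h,a,y}^{-1}b\big).$$
The last vector is negligible, since $\|K^{-2}G^{-1}b\|_2^2\le K^{-2}b^\top G^{-1}b\le\mathrm{poly}/K^2$.

Now apply Lemma 3, then (6) for $\nu$, then the last display, and then (6) for $\pi$. This yields
$$\sum_zp^\pi(z)\,\mathbb E_P^\nu\Psi[z,\alpha^{\pi,z}]=\sum_h\mathbb E_P^\pi\big[\mathbf 1\{(z_h,h)\in\mathcal I\}\,\Delta_h\cdot\alpha_h^{\pi,z_h}\big]+O(1/\sqrt N).$$

It remains to bound the part of (7) outside $\mathcal I$. Its $h$-th term is the difference between the means of $\mathbf 1\{(z_h,h)\notin\mathcal I\}\,\alpha_h^{\pi,z_h}(s_{h+1})$ under the laws $J^P_{h+1}$ and $M_{h+1}$ of (4). By (2) and Lemma 2(a), the indicator has mean at most $(\sqrt\eta+d_\pi)^2$ under both laws. By (1) and (4), these terms total
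$$O\big(H^2d_\pi(\sqrt\eta+d_\pi)\big)\le O(1/\sqrt N)+\mathrm{poly}/N.$$
The bias of $\hat V^\pi$ is therefore $O(1/\sqrt N)+\mathrm{poly}/N$.

*Deviation.* Let $X(z,\alpha)=(\hat{\mathbb E}-\mathbb E^\nu_P)\Psi[z,\alpha]$. Consider a family of at most $e^\iota$ such statistics, fixed before the $N$ episodes, with $\log K\le\iota\le\mathrm{poly}$. By Bernstein's inequality, (2), and Lemma 3, with probability $1-K^{-3}$ all of them satisfy
$$|X(z,\alpha)|\le O\Big(\sqrt{\iota H\ell(z)\big(\|\alpha\|_z+H\sqrt{S\eta}\big)/(\lambda N)}\Big)+\mathrm{poly}/N.$$
Lemma 2(a) gives $\sum_zp^\pi(z)\ell(z)\le2SAH$. By Cauchy–Schwarz, any targets $\alpha^z$ from the family satisfy
$$\sum_zp^\pi(z)|X(z,\alpha^z)|\le O\Bigg(\sqrt{\frac{\iota SAH^2}{\lambda N}\Big(\sum_zp^\pi(z)\|\alpha^z\|_z+H^2\sqrt{S\eta}\Big)}\Bigg)+\frac{\mathrm{poly}}N.\tag{8}$$

We split $\alpha^{\pi,z}$ into pieces that do not depend on $\pi$ and a small remainder, in the manner of a reference-value decomposition [Zhang et al., 2020]. Let $v=V_Q^*$ and $m'=\min\{H,\lceil\lambda^{-1}\log K\rceil\}$. For each power of two $L\le m'$, define
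$$Y_h=\sum_{k=h+1}^{\tau-1}r_k+v_\tau(s_\tau)-v_t(s),$$
$$\alpha_h^{L,z}(y)=\mathbb E_Q\big[Y_h\mathbf 1\{L\le\tau-t<2L\}\;\big|\;\tau>h,\ s_{h+1}=y\big].$$

*The pieces.* The statistic $\Psi[z,\alpha^{L,z}]$ depends on $z$ only through $(t,s)$ and the first $2L$ actions. So we may take $\iota=O(L\log K)$.

Let $\mathbb E_z$ denote expectation under $Q$ once $z$ has started, and put
$$D=\sum_{k=t}^{\tau-1}r_k+v_\tau(s_\tau)-v_t(s),\qquad Z=|D|+\tau-t.$$
Then $|Y_h|\le Z$ when $\tau>h$. Conditional Cauchy–Schwarz gives
$$\gamma^2\,q\cdot(\alpha_h^{L,z})^2\le\gamma\,\max_y\Pr\nolimits_Q(\tau-t\ge L\mid\tau>h,\ s_{h+1}=y)\cdot\mathbb E_zZ^2\le\kappa(z)\,\mathbb E_zZ^2.$$
In general we may take $\kappa(z)=1$, so that $\sum_zp^\pi(z)\kappa(z)\le H$. For an action-triggered rule, $\tau$ is independent of the states given $z$, and we may take $\kappa(z)=\Pr_z(\tau-t\ge L)$. An episode contains at most $H/L$ plans that last $L$ steps or more, so in that case $\sum_zp^\pi(z)\kappa(z)\le H/L$.

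Under $Q$, the reward collected so far plus $v$, evaluated at observation times, is a supermartingale in $[0,H]$. Its increments are the variables $D$. Subtracting it from $H$ gives a nonnegative submartingale, whose second moment grows by at least $\mathbb ED^2$ at each increment. Hence $\sum_zp^\pi(z)\mathbb E_zD^2\le H^2$. The durations $\tau-t$ sum to $H$, so $\sum_zp^\pi(z)\mathbb E_zZ^2\le4H^2$.

By Cauchy–Schwarz, $\sum_zp^\pi(z)\|\alpha^{L,z}\|_z$ is at most $2H^{3/2}$ in general and at most $2H^{3/2}/\sqrt L$ for action-triggered rules. Since $L\le\tilde O(m)$, inequality (8) bounds each of the $O(\log H)$ pieces by $\tilde O(\sqrt{\Gamma SA/N})+\mathrm{poly}/N$.

*The remainder.* Let $\alpha^z=\alpha^{\pi,z}-\sum_L\alpha^{L,z}$ and $g=V_Q^*-V_Q^\pi\in[0,H]$. Jensen's inequality gives
$$\|\alpha^z\|_z^2\le3\,\mathbb E_z\big[g_t(s)^2+g_\tau(s_\tau)^2+H^2\mathbf 1\{\tau-t>m'\}\big].$$
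The last event has probability at most $1/K$. Switching from $\pi$ to an optimal policy whenever $o_h=1$ gains $\mathbb E_Q^\pi[o_hg_h(s_h)]$, so this quantity is at most $6H\zeta$. Hence $\sum_zp^\pi(z)\|\alpha^z\|_z\le\mathrm{poly}\cdot K^{-1/8}$.

Apply (8) with $\iota=O(SH^2\log K)$, which covers all pairs $(\pi,z)$. By the choice of $\eta$ and the size of $K$, the remainder contributes $\tilde O(1/\sqrt N)+\mathrm{poly}/N$. Adding the bias, the pieces, and the remainder proves the theorem. ∎

#### Proof of Theorem 2

With probability $1-O(K^{-2}\log K)$, every application of Lemma 1 and Theorem 1 succeeds. The complementary event contributes $O(H)$ to the regret.

On the good event, an optimal policy is never removed, and every policy that survives the phase with parameter $N$ is $4\varepsilon_N$-optimal. The next phase plays at most $4N$ episodes, all with such policies. The initial exploration and the first phase cost $O(H\sqrt K)$. Summing over powers of two $N\le K$, the regret is at most
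$$O(H\sqrt K)+\sum_N16N\varepsilon_N=\tilde O(\sqrt{\Gamma SAK})+\mathrm{poly}.$$
Finally, $\mathrm{poly}\le\sqrt K$. ∎

#### Proof of Theorem 3

Stage 1 of the construction adapts the tree and waiting time of Domingues et al. [2021]. Stage 5 adapts the reduction of Lee and Jamieson [2026] from $\ell_1$-norm estimation. Stages 2–4 produce the further factors $1/\lambda$ and $\sqrt W$.

**Parameters.** Let $D=2^{n_D}$ be the largest power of two at most $m/100$. At each step, an independent *coin* reveals the state with probability $\lambda$. We treat two cases together.

- *Case I (action-triggered).* There are no other observations. Set $T=D$ and $h_0=3D$.
- *Case II (state-triggered).* One state, the *root*, is also revealed whenever it is visited. Set $T=1$ and $h_0=8\Lambda$.

The episode begins with $W=\lfloor H/(3h_0)\rfloor\ge11$ windows of length $h_0$. Set $p=1/(10W)$. Let $R=2^{n_R}$ and $G$ be the largest powers of two at most $\sqrt W$ and $S/(8\Lambda)$, respectively. Let $n_0=n_R+n_D\le2\Lambda$. Any $3D$ given coins all fail with probability at least $0.9$.

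There are three absorbing states, *safe*, *won*, and *lost*. They pay $1$, $1/2$, and $0$ in each of the last $\lfloor H/2\rfloor$ steps. There are no other rewards. We measure values in units of $\lfloor H/2\rfloor$.

**A window.** When an action is read as a bit, action $0$ means $0$ and all others mean $1$.

1. From the root, the agent selects $g\in[G]$ through a binary tree. It leaves $g$ at one of $T$ consecutive steps of its choice, and is forced to leave at the last.
2. The state then enters a *real* or a *decoy* branch with equal probability. The next $n_R$ bits spell a string $k_0$. The real branch remembers $g$ and ignores the bits. The decoy branch forgets $g$ and records $k_0$.
3. At the next step, say $h$, action $0$ *quits*. This sends the real branch to an *idle* state and the decoy branch to lost. Any other action $a$ *pulls* the arm $e=(g,h,a)$. The next state is then idle or a triple $(k,i,x)\in\{0,1\}^{n_R}\times[D]\times\mathbb F_2^{n_D+1}$, as specified below.
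4. From a triple, the next $n_R$ bits are compared with $k$, and a mismatch leads to idle. The following $n_D$ bits spell $v\in\mathbb F_2^{n_D}$. The state becomes $(i,\chi_v(x))$, where $\chi_v(x)=(-1)^{x_0+\sum_lv_lx_l}$.
5. The $i$-th bit after that is a guess of this sign. A correct guess leads to won and an incorrect guess to lost.

The idle state leads to the root at the start of the next window, or to safe after the last window.

On a pull, the decoy branch moves to a uniform triple with $k\ne k_0$. The real branch moves to idle with probability $1-Rp$, and to $(k,i,x)$ with probability
$$\frac p{2D^2}\Big(1+\sum_v\theta_{(e,k,v),i}\,\chi_v(x)\Big).$$
Only $\theta$ is unknown. We call $j=(e,k,v)$ a *block*, so each window has $J=GT(A-1)RD$ blocks. All entries satisfy $|\theta_{j,i}|\le\delta$, where $\delta\le1/(2DR)$ is chosen below.

Stages 1–4 fit inside a window. Stage 5 also fits in Case I, and it ends before step $H/2$ in both cases. In stage 4, each bit of $k$ or $x$ can be discarded once it has been used. The number of states is therefore at most $G(n_R+3)+10RD^2\le S$.

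**Regret within a window.** Condition on the learner's random seed, so that it plays deterministic policies. Call the agent *blind* if all $n_R+1$ states in the branch are unobserved, and *informed* otherwise. It is blind with probability $\kappa=(1-\lambda)^{n_R+1}\ge0.9$. The *intended block* of a pull consists of the arm and the strings $(k,v)$ that the policy would spell if it saw nothing in stage 4.

Define $c_{W+1}=1$ and, for blocks $j$ in window $w$,
$$\mathrm{cost}(j)=\frac pD\sum_{i=1}^D\Big[(1-\lambda)^{n_R}\big(c_{w+1}-\tfrac12\big)+(1-\lambda)^{n_0+i}\,\frac{1-|\theta_{j,i}|}4\Big],$$
$$c_w=c_{w+1}-\frac\kappa2\min_j\mathrm{cost}(j).$$
By induction, $p/4\le\mathrm{cost}(j)\le p$ and $c_w\ge0.95$.

Define the *loss* of a window that is reached to be $0$, $c_{w+1}-\frac12$, or $c_{w+1}$, according to whether it leads to idle, won, or lost. Telescoping gives
$$c_1-V^\pi=\sum_w\mathbb E^\pi\Big[\mathbf 1\{\text{reach }w\}\Big(\mathrm{loss}_w-\frac\kappa2\min_j\mathrm{cost}(j)\Big)\Big].\tag{9}$$

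A real pull with intended block $j$ has expected loss at least $\mathrm{cost}(j)$. Indeed, if the next $n_R$ coins fail, the comparison in stage 4 succeeds with probability $p$, and the loss is then at least $c_{w+1}-\frac12$. If the coins keep failing until the guess, the sign has mean $\theta_{j,i}$, by orthogonality of the $\chi_v$. A wrong guess loses a further $\frac12$.

The value $c_1$ is attainable. In each window, take a cheapest block $(e,k,v)$. Spell $k_0=k$, pull $e$, spell $k$ and $v$, and guess the signs of $\theta_{j,i}$. Deviate in three situations:

- Quit on seeing the real branch.
- Force a mismatch on seeing the state during the comparison.
- Guess correctly on seeing the state later.

The decoy branch then never incurs a loss. In Case I, the agent acts in each window as if it were at the root. In Case II, it continues the previous window's guesses whenever it does not see the root.

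Let $f_j(\pi)$ be the probability of a blind real pull with intended block $j$. Let $f_{\rm inf}(\pi)$ be the probability of an informed real pull in the window. A blind quit is as likely in the decoy branch, where it loses at least $0.95$, as in the real branch. It follows that every term of (9) is nonnegative.

Call a window *separated* if a designated block $j^*$ is cheaper than all others by at least $\Delta$, where $\Delta\le p$ is chosen below. The term of (9) for a separated window is at least
$$\Delta\big(\tfrac\kappa2\Pr(\text{reach }w)-f_{j^*}\big)+\tfrac p4f_{\rm inf},$$
and the first summand is nonnegative. We claim that
$$c_1-V^\pi\ge\sum_{w\text{ separated}}\Big[\Delta\big(\tfrac15-f_{j^*}\big)_++\tfrac p4f_{\rm inf}\Big].\tag{10}$$
This is immediate if every window is reached with probability at least $\frac12$. Otherwise $V^\pi\le\frac34$, so the left side is at least $0.2$, while the right side is at most $pW=0.1$.

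**Information in one episode.** Fix all parameters except one entry $\theta=\theta_{j,i}$, with $j=(e,k,v)$. The law of the observed episode is affine in $\theta$, so it has density $1+\theta\xi$ relative to $\theta=0$. Let $E_j$ be the event that the real branch pulls $e$ and either the agent is informed or $k_0=k$. We claim that
$$\mathbb E_0\xi^2\le I_j(\pi):=\frac{\lambda p}D\Big[2n_0\Pr(E_j)+n_0pR\Pr(\text{real pull of }e)+m\Pr(\text{real pull intending }j)\Big].$$

Revealing more can only increase $\mathbb E_0\xi^2$. Reveal all coins, and condition on the observed history through the action at step $h$. Let $\rho$ be the conditional probability that this action is a real pull of $e$. Histories with $\rho=0$ contribute nothing. The later coins are independent of the history, and there are three possibilities.

- *A coin succeeds in stage 4.* This has probability at most $\lambda n_0$. Reveal $s_{h+1}$. Each of $2D$ probabilities has derivative $\pm\rho p/(2D^2)$ and value at least $\rho p/(4D^2)$, which contributes at most $2\rho p/D$. If the agent is blind and $k_0\ne k$, the decoy branch also has conditional probability $\rho$. Each value is then at least $\rho/(2RD^2)$, and the contribution is at most $\rho p^2R/D$.
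- *Only a later coin succeeds.* This has probability at most $\min\{1,\lambda H\}=\lambda m$. Reveal the state after stage 4. By orthogonality, its law depends on $\theta$ only if the intended block is $j$. In that case two probabilities have derivative $\pm\rho p/(2D)$ and value at least $\rho p/(2D)$, which contributes at most $\rho p/D$.
- *No further coin succeeds.* Reveal whether the state after stage 4 is idle. This event has the same probability for all $\theta$. If the state is not idle, nothing more is observed.

In each case, the rest of the observed episode is independent of $\theta$ given what was revealed. Averaging over the history proves the claim.

The functions $I_j$, $f_j$, and $f_{\rm inf}$ do not depend on the parameters of their own window. Each arm has $RD$ blocks, and $D$ of them have $k=k_0$. Since $pR^2\le1$ and $m\le200D$, there is an absolute constant $C_1$ such that
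$$\sum_jI_j\le C_1\lambda p\Lambda\,(1+Rf_{\rm inf}),\qquad I_j\ge\lambda pf_j.\tag{11}$$

**The prior.** Set
$$I^*=12C_1\lambda p\Lambda K/J,\qquad\delta=1/(4\sqrt{I^*}),\qquad L=n_D+3.$$
The assumption on $K$ ensures that $\delta\le1/(2DR)$.

We use the following consequence of Lemma 1 of Cai and Low [2011] and Bernstein's bound on approximating $|x|$. There is an absolute constant $c_0\in(0,1]$ such that, for each $L\ge1$, some laws $\mu_0,\mu_1$ on $[-1,1]$ have the same first $L$ moments and satisfy $\mathbb E_{\mu_1}|x|-\mathbb E_{\mu_0}|x|\ge c_0/L$.

Independently in each window, choose $j^*$ uniformly. Draw the entries $\theta_{j,i}/\delta$ independently, from $\mu_1$ if $j=j^*$ and from $\mu_0$ otherwise. Let $\Delta=c_0p\delta/(8L)$. For $j\ne j^*$, the mean of $\mathrm{cost}(j)-\mathrm{cost}(j^*)$ is at least $1.8\Delta$. By Hoeffding's inequality, the window is separated with probability at least
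$$1-J\exp(-\Omega(D/L^2))\ge\tfrac78.$$

**The good block stays hidden.** Fix a window, and condition on the parameters of all other windows. Let $K'$ be the first episode at which the running sum of $f_{\rm inf}$ exceeds $K/R$, or $K$ if there is none. Define the event
$$\mathcal G_j=\Big\{\sum_{n\le K'}I_j(\pi_n)\le I^*\Big\}.$$
By (11), $\sum_j\sum_{n\le K'}I_j(\pi_n)\le3C_1\lambda p\Lambda K$. So on every run, $\mathcal G_j$ holds for at least three quarters of the blocks. If block $j^*$ were also drawn from $\mu_0$, the run would be independent of $j^*$, and $\mathcal G_{j^*}$ would have probability at least $\frac34$.

Now fix $j^*=j$. Stop the experiment just before any episode that would take the running sum of $I_j$ above $I^*$. The stopped data determine $\mathcal G_j$. Change the $D$ entries of block $j$ from $\mu_0$ to $\mu_1$ one at a time, conditioning on all other entries. For the entry being changed, the likelihood ratio of the stopped data against $\theta=0$ is
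$$\prod_n(1+\theta\xi_n)=\sum_{r\ge0}\theta^re_r,$$
where $e_r$ is the $r$-th elementary symmetric polynomial in the $\xi_n$.

Under $\theta=0$, the process $e_r(n)=e_r(n-1)+\xi_ne_{r-1}(n-1)$ is a martingale. The conditional variances of the $\xi_n$ sum to at most $I^*$. Doob's inequality gives
$$\mathbb Ee_r^2\le I^*\,\mathbb E\max_ne_{r-1}(n)^2\le4I^*\,\mathbb Ee_{r-1}^2,$$
so $\delta^r\,\mathbb E|e_r|\le2^{-r}$. The first $L$ moments agree, so one change moves the law of the stopped data by at most $\sum_{r>L}2^{-r}=2^{-L}$ in total variation. All $D$ changes move it by at most $\frac18$.

Under the true prior, the window is therefore separated and $\mathcal G_{j^*}$ holds with probability at least $\frac34-\frac18-\frac18=\frac12$.

**Summing the regret.** On this event, sum the window's term of (10) over all $K$ episodes. If $\sum_nf_{\rm inf}(\pi_n)>K/R$, the sum is at least $pK/(4R)\ge\Delta K/10$. Otherwise $K'=K$, and (11) gives
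$$\sum_nf_{j^*}(\pi_n)\le12C_1\Lambda K/J\le K/10,$$
so the sum is again at least $\Delta K/10$.

Restoring units, the regret averaged over the prior is at least
$$\lfloor H/2\rfloor\,W\Delta K/20=\Omega(HK\delta/\Lambda).$$
Since $WT=\Omega(H/\Lambda)$ and $G=\Omega(S/\Lambda)$,
$$\delta^2=\Omega\Big(\frac{WJ}{\lambda\Lambda K}\Big)=\Omega\Big(\frac{SAH\,m\sqrt W}{\lambda\Lambda^3K}\Big).$$
Finally, $W=\Theta(H/m)$ in Case I and $W=\Theta(H/\Lambda)$ in Case II. In both cases the regret is $\Omega(\Lambda^{-3}\sqrt{\Gamma SAK})$. ∎
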